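# Tangent Operators for Lipschitz Constraints: A Threshold in the Scale of $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a Lipschitz set-valued map with nonempty closed values from a separable Hilbert space into $\ell_p$. For $1<p<2$ we prove that, at a dense set of points of the graph of $F$, the contingent cone contains the graph of a bounded linear operator. The values need not be convex or compact. For $p\ge 2$, and more generally for every range space that receives a noncompact operator from $\ell_2$, we construct a compact-valued Lipschitz map on the plane for which this happens at no point. The inclusion in question is a case of the tangency hypothesis of Le and Motreanu, and it is equivalent to a multiplier rule for locally Lipschitz costs.

**Key words** tangent cone · Aubin property · Rademacher theorem · multiplier rule

## 1. Introduction

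Our starting point is the control problem

$$\text{(P)}\qquad \inf_{(x,y)\in S}\Phi(x,y).$$

The control $x$ and the state $y$ belong to real Banach spaces $W$ and $Y$, the cost $\Phi$ is locally Lipschitz, and $S\subset W\times Y$ is closed. A control may admit many states, which form the set $S(x)=\{y:(x,y)\in S\}$.

Le and Motreanu [12, Theorem 4.1] obtained a necessary condition of optimality at $u\in S$ under a hypothesis called (H). It asks for a closed, densely defined operator $A_u$ with closed range whose kernel lies in the contingent cone $T_uS$. The condition is informative only if this kernel is large, since the identity always qualifies. For (P) the natural candidate is a linearized state equation $A_u(h,v)=v-\Lambda h$, where $\Lambda:W\to Y$ is bounded and linear. If this choice is admissible, we call $\Lambda$ a *tangent operator*. In the applications in [12], (H) is verified by differentiating the constraints. We ask whether Lipschitz dependence of $S(x)$ on $x$ is enough to produce a tangent operator, at least somewhere.

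For single-valued maps on a separable space the answer is positive whenever $Y$ has the Radon–Nikodým property, by the theorem of Aronszajn, Christensen and Mankiewicz (see [4, Chapter 6]). For set-valued maps the dividing line is different. We prove that, *if $W$ is a separable Hilbert space of dimension at least two and $Y=\ell_p$ with $1<p<\infty$, the answer is positive exactly when $p<2$.* For $p<2$, tangent operators exist at a dense set of points of every closed set with the Aubin property. The counterexample has compact values and works whenever there is a noncompact operator $\ell_2\to Y$. In particular, it works in the state space $L^2(\Omega)$ of [12].

The closest results in the literature are finite-dimensional and assume additional structure. Almgren's $Q$-valued Lipschitz maps are differentiable almost everywhere (see [8]). Daniilidis and Quincampoix [6] prove Rademacher theorems for two classes of maps with compact convex values. David and Eriksson-Bique [7] find linear subspaces in the tangents of Euclidean sets carrying a doubling measure and independent Alberti representations. Our positive theorem allows both spaces to be infinite-dimensional and uses no convexity, compactness or measure.

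The proof builds on the principle that an extremal direction controls the transversal ones, as in [3, 17], and on the nested slicing of Lindenstrauss and Preiss [14]. Playing the smoothness of the domain against the convexity of the range is an idea from [11]. Here we apply Fréchet differentiability to a convex function associated with $S$. Motions transversal to the resulting extremal direction are confined to an ellipsoid, which is compact when $p<2$. The counterexample combines the kinematics of a car with trailers (see [10]) with Nash's embedding theorem. Iterated Nash embeddings of sub-Riemannian manifolds appear in [13].

Sections 2 and 3 develop the tools, and Section 4 proves the existence theorem. The counterexample occupies Section 5. In Section 6 we return to problem (P).

## 2. Extremal Directions

The closed unit ball of a space $Z$ is denoted by $B_Z$. On $X=W\times Y$ we use the norm $\|(x,y)\|=|x|+\|y\|$. The contingent cone is

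$$T_uS=\Big\{z\in X:\ \liminf_{t\downarrow0}t^{-1}\operatorname{dist}(u+tz,S)=0\Big\}.$$

DEFINITION 2.1. A bounded linear operator $\Lambda:W\to Y$ is a *tangent operator* to $S$ at $u\in S$ if $\operatorname{gph}\Lambda\subset T_uS$. The set $S$ has the *Aubin property* [2] at $\bar u\in S$ with constant $L>0$ if $\operatorname{dist}(y,S(x+h))\le L|h|$ for all $(x,y)\in S$ in a neighborhood of $\bar u$ and all $h$ in a neighborhood of $0$.

In this section $W\neq\{0\}$ is a separable Hilbert space and $Y=\ell_p$ with $1<p\le2$. The case $p=2$ will be needed as a tool. The set $S$ need not be closed. Let $U$ be a bounded open set meeting $S$, put $\varrho(u)=\operatorname{dist}(u,X\setminus U)$, and assume that

$$\operatorname{dist}(y,S(x+h))\le L|h|\quad\text{for } u=(x,y)\in S\cap U,\ |h|\le\varrho(u).\tag{2.1}$$

This assumption passes to smaller open sets.

Let $\omega\in X$ and $e\in B_W$. A *step* from $u$ of size $t>0$ with data $(\omega,e)$ is a passage to a point $u+t(\omega+(e,a))\in S$. Its *cost* is $\|a\|$. Let $q(\omega;u,t,e)$ be the infimum of the costs of such steps, and define

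$$r_U(\omega)=\lim_{\tau\downarrow0}\ \sup\{q(\omega;u,t,e):\ u\in S\cap U,\ 0<t\le\tau\varrho(u),\ e\in B_W\}.$$

LEMMA 2.2. *The function $r_U$ is finite and convex, and it does not increase when $U$ is made smaller. It satisfies $r_U(0)\le L$ and*

$$r_U(\omega+(h,v))\le r_U(\omega)+L|h|+\|v\|.$$

*Moreover, with $\tau_0=1/(4L+8)$,*

$$q(\omega;u,t,e)\le r_U(\omega)\quad\text{whenever }\|\omega\|\le1,\ 0<t\le\tau_0\varrho(u).\tag{2.2}$$

*Proof.* Monotonicity is clear, and (2.1) gives $r_U(x_0,y_0)\le L(1+|x_0|)+\|y_0\|$.

A step of bounded cost and size at most $\tau\varrho(u)$ changes $\varrho$ by a factor tending to $1$ as $\tau\downarrow0$. Such steps can therefore be chained. A step of size $st$ with data $(\omega_1,e)$, followed by one of size $(1-s)t$ with data $(\omega_2,e)$, is a step of size $t$ with data $(s\omega_1+(1-s)\omega_2,e)$. Its cost is at most the corresponding convex combination of the two costs, which proves convexity. The Lipschitz estimate follows by correcting the endpoint of a step by means of (2.1).

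For (2.2), fix $\varepsilon\in(0,1)$ and make $N$ successive steps of size $t/N$, with data $(\omega,e)$ and cost at most $r_U(\omega)+\varepsilon$. Each has length at most $(2L+4)t/N$. All points visited thus satisfy $\varrho\ge\varrho(u)/2$, so these steps exist when $N$ is large. Their sum has cost at most $r_U(\omega)+\varepsilon$. □

A continuous convex function on a Banach space with separable dual is Fréchet differentiable on a dense set [16, Chapter 2]. For the rest of the section, let $\omega=(x_0,y_0)$ be a point of Fréchet differentiability of $r_U$, and suppose that

$$\|\omega\|<1/2,\qquad r:=r_U(\omega)>0.$$

Write the derivative as $-D$, where $D(x,y)=f(y)-\langle\xi,x\rangle$. Lemma 2.2 gives $\|f\|\le1$ and $|\xi|\le L$. Fix a unit vector $e$ with $\xi=|\xi|e$.

For $t,\eta>0$, let $Q(t,\eta)$ be the set of points $u/t$, where $u\in S$ satisfies

$$\varrho(u)\ge t/\eta,\qquad D(u'-u)\ge-\eta t\quad\text{for all }u'\in S\text{ with }\|u'-u\|\le t/\eta.\tag{2.3}$$

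Near such a point, $S$ lies almost in a half-space. The sets $Q(t,\eta)$ increase with $\eta$, and

$$\lambda Q(t,\eta)\subset Q\big(t/\lambda,\ \eta\max\{\lambda,1/\lambda\}\big)\quad\text{for }\lambda>0.\tag{2.4}$$

LEMMA 2.3. *For every $\eta>0$, some $Q(t,\eta)$ is nonempty. Furthermore, $\|f\|=1$ and*

$$D(\omega+(e',a'))\le f(a')-r+|\xi|\,(1-\langle e,e'\rangle)\quad\text{for all }(e',a')\in X.\tag{2.5}$$

*Proof.* Choose $\lambda\in(0,1/2)$ such that

$$r_U(\omega-z)\le r+D(z)+\eta^2\|z\|/2\quad\text{for }\|z\|\le\lambda.$$

Next choose $u,t,e'$ with $t\le\tau_0\varrho(u)/2$ and $q(\omega;u,t,e')\ge r-\lambda\eta^2/2$. If $u+tz\in S$ and $\|z\|\le\lambda$, then (2.2) gives

$$q(\omega;u,t,e')=q(\omega-z;u+tz,t,e')\le r_U(\omega-z).$$

Hence $D(z)\ge-\lambda\eta^2$. Thus $u$ satisfies (2.3) with $t\lambda\eta$ in place of $t$.

For $s>0$ we have the identity

$$(1+s)\,q\Big(\frac{\omega}{1+s};u,(1+s)t,e'\Big)=q(\omega+(se',0);u,t,e').$$

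For small $s$, it follows from (2.2) that

$$(1+s)\,r_U\Big(\frac{\omega}{1+s}\Big)\le\sup_{|e'|\le1}r_U(\omega+(se',0))=r+s|\xi|+o(s).$$

The left side equals $r+s(r+D(\omega))+o(s)$. Therefore $D(\omega)\le|\xi|-r$, which is (2.5).

Finally, let $u$ satisfy (2.3) with $\eta$ small. Make a step of size $t$ with data $(\omega,e)$ and cost $\|a'\|\le r+\eta$. By (2.3) and (2.5), $f(a')\ge r-\eta$. Letting $\eta\downarrow0$ gives $\|f\|=1$. □

Let $a\in\ell_p$ be the unique vector with $\|a\|=f(a)=r$, so that $f=r^{1-p}(|a_i|^{p-1}\operatorname{sgn}a_i)_i$. We call

$$\theta=\omega+(e,a)$$

the *extremal direction*.

For $b\in\ell_p$, define $\Delta_b:\ell_2\to\ell_p$ by $\Delta_b\zeta=(|b_i|^{1-p/2}\zeta_i)_i$. When $p=2$, this means the identity. When $p<2$, Hölder's inequality gives

$$\|\Delta_b-\Delta_{b'}\|\le\|b-b'\|^{1-p/2}.\tag{2.6}$$

Truncating $b$ then shows that $\Delta_b$ is compact. Put

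$$\nu=(|a_i|^{p/2}\operatorname{sgn}a_i)_i\in\ell_2,\qquad c=\Big(\frac{r^{p-1}|\xi|}{p-1}\Big)^{1/2},\qquad K=c\,\Delta_a(B_{\ell_2}\cap\nu^\perp).$$

LEMMA 2.4. *Let $h\perp e$ and $\eta>0$. If $R$ is large enough, then for every $t>0$ and $z\in Q(t,R^{-2})$ there is $v\in|h|K$ with*

$$\operatorname{dist}\big(z+R\theta+(h,v),\,Q(t,\eta)\big)<\eta.$$

*Proof.* All asymptotic estimates refer to $R\to\infty$ and are uniform in $t$ and $z$. Consider the unit vector $e'=(1-|h|^2/R^2)^{1/2}e+h/R$. By (2.2), there is $a'$ such that

$$\|a'\|\le r+R^{-3},\qquad z':=z+R(\omega+(e',a'))\in t^{-1}S.$$

Put $v'=R(a'-a)$. Then $z'=z+R\theta+(h,v')+O(1/R)$. Since $\|z'-z\|=O(R)$, relations (2.3) and (2.5) yield

$$-R^{-2}\le D(z'-z)\le f(v')+\frac{|\xi||h|^2}{2R}+O(R^{-3}).\tag{2.7}$$

Also $f(v')\le R^{-2}$. Hence $f(v')$ and $D(z'-z)$ are both $O(1/R)$. Together with (2.3) at $z$, this shows that $z'\in Q(t,\eta)$ for large $R$.

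It remains to prove that $\operatorname{dist}(v',|h|K)\to0$. Let $b_i=\max\{|a_i|,|a_i'|\}$. Almost everywhere between $a_i$ and $a_i'$, the second derivative of $|s|^p$ is at least $p(p-1)b_i^{p-2}$. Taylor's formula and (2.7) give

$$\begin{aligned}\frac{p(p-1)}{2R^2}\sum_{b_i\ne0}b_i^{p-2}|v_i'|^2&\le\|a'\|^p-r^p-p\,r^{p-1}f(a'-a)\\&\le\frac{p\,r^{p-1}|\xi||h|^2}{2R^2}+O(R^{-3}).\end{aligned}$$

Thus $v'=\Delta_b\zeta$ with $\|\zeta\|_2\le c|h|+o(1)$. Since $b$ is bounded in $\ell_p$, so is $v'$. It follows that $a'\to a$ and $v'=\Delta_a\zeta+o(1)$. Finally,

$$r^{1-p}\langle\nu,\zeta\rangle=f(\Delta_a\zeta)=f(v')+o(1)\to0.$$

The distance from $\zeta$ to $c|h|(B_{\ell_2}\cap\nu^\perp)$ therefore tends to zero. □

## 3. Linear Graphs in Limits of Finite Configurations

Rescaled copies of $S$ need not have useful limits, so we work with their finite subsets. In this section $W$ is a separable Hilbert space and $Y$ is any Banach space.

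DEFINITION 3.1. A *class* is a family $\mathcal F$ of finite subsets of $W\times Y$ that contains the singletons and is stable under subsets, translations, positive dilations and norm limits of tuples of fixed length. We write $Z\prec\mathcal F$ if all finite subsets of $Z$ belong to $\mathcal F$.

Given $C\subset Y$, a nonempty set $Z\subset W\times Y$ is a *$C$-graph over $W$* if, for all $z\in Z$ and $h\in W$, there is $v\in|h|C$ with $z+(h,v)\in Z$.

Take the data of Section 2 and a bounded operator $J:\ell_p\to Y$, and write $\tilde J(x,y)=(x,Jy)$. Let $\mathcal F_\omega$ consist of the finite sets $A\subset W\times Y$ such that, for every $\eta>0$, some translate of $A$ lies in

$$\tilde JQ(t,\eta)+\eta B_{W\times Y}\quad\text{for some }t>0.$$

By Lemma 2.3 and (2.4), $\mathcal F_\omega$ is a class. Define also

$$\mathcal F_\omega'=\{A\subset e^\perp\times Y\text{ finite}:\ A+\mathbb R\tilde J\theta\prec\mathcal F_\omega\}.$$

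LEMMA 3.2. *Suppose that $p<2$ or that $J$ is compact. Then $\mathcal F'_\omega$ is a class in $e^\perp\times Y$, and there is a $JK$-graph $P\prec\mathcal F_\omega'$ over $e^\perp$.*

*Proof.* In both cases $JK$ is compact. Let $z\in A\in\mathcal F_\omega$, $s\in\mathbb R$ and $h\perp e$. We claim that

$$A\cup\{z+s\tilde J\theta+(h,v)\}\in\mathcal F_\omega\quad\text{for some }v\in|h|JK.\tag{3.1}$$

Given $\eta>0$, take $R$ large and put $\eta'=\min\{\eta,(R+|s|)^{-2}\}$. Approximate a translate of $A$ within $\eta'$ by images of points of some $Q(t,\eta')$. Apply Lemma 2.4 to each of these points with parameters $(0,R)$. Apply it once more, with parameters $(h,R+s)$, to the point corresponding to $z$.

The common displacement $R\tilde J\theta$ is a translation. We therefore obtain $v_\eta\in|h|JK$ such that a translate of $A\cup\{z+s\tilde J\theta+(h,v_\eta)\}$ lies within $(2+\|J\|)\eta$ of $\tilde JQ(t,\eta)$. Any cluster point of $v_\eta$ as $\eta\downarrow0$ satisfies (3.1).

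By Zorn's lemma, there is a maximal set $Z\prec\mathcal F_\omega$ containing $0$. Fix $z\in Z$, $s$ and $h$. As $A$ runs through the finite subsets of $Z$ containing $z$, the sets of vectors $v$ satisfying (3.1) are compact and have the finite intersection property. For $v$ in their intersection, maximality gives $z+s\tilde J\theta+(h,v)\in Z$.

Taking $h=0$ shows that $Z+\mathbb R\tilde J\theta=Z$. Taking $s=0$ shows that $P=Z\cap(e^\perp\times Y)$ is a $JK$-graph. Thus $P\prec\mathcal F'_\omega$. The stability properties of $\mathcal F'_\omega$ are inherited from $\mathcal F_\omega$. □

PROPOSITION 3.3. *Let $J:\ell_2\to Y$ be compact, let $\mathcal F$ be a class, and let $Z\prec\mathcal F$ be a $J(B_{\ell_2})$-graph over $W$. Then there is a linear operator $V:W\to\ell_2$ with $\|V\|\le1$ and $\operatorname{gph}(JV)\prec\mathcal F$.*

*Proof.* We may assume $0\in Z$. We first treat finite-dimensional $W$ by induction, the case $W=\{0\}$ being trivial.

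The set $S=\tilde J^{-1}(Z)\subset W\times\ell_2$ satisfies (2.1) with $L=1$ and $U$ the open unit ball. If $r_U(0)=0$, then (2.2) shows that $(x,0)\in\overline S$ for $|x|\le\tau_0$. Stability under limits and dilations gives $W\times\{0\}\prec\mathcal F$, and we take $V=0$.

Otherwise, Section 2 applies with $p=2$ at points $\omega$ arbitrarily close to $0$. Here $K=c(B_{\ell_2}\cap a^\perp)$ and $r,c\le1+\|\omega\|$. Since $\tilde JQ(t,\eta)\subset t^{-1}Z$, we have $\mathcal F_\omega\subset\mathcal F$.

By Lemma 3.2, the induction hypothesis applies to $\mathcal F_\omega'$ and the operator $cJ|_{a^\perp}$, with $a^\perp$ identified with $\ell_2$. It yields $V':e^\perp\to a^\perp$ such that

$$\|V'\|\le c,\qquad \operatorname{gph}(JV')+\mathbb R\tilde J\theta\prec\mathcal F.$$

This sum is the graph of $JV_\omega$, where $V_\omega$ extends $V'$ and maps $x_0+e$ to $y_0+a$.

The extension of $V'$ that maps $e$ to $a$ has norm at most $\max\{r,c\}$, by orthogonality. It differs from $V_\omega$ by $O(\|\omega\|)$. As $\omega\to0$, a subsequence of the $V_\omega$ therefore converges in the weak operator topology to some $V$ with $\|V\|\le1$. Compactness of $J$ gives $JV_\omega h\to JVh$ in norm for each $h$. Hence $\operatorname{gph}(JV)\prec\mathcal F$.

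For infinite-dimensional $W$, choose increasing finite-dimensional subspaces $W_n$ with dense union. Apply the finite-dimensional case to $Z\cap(W_n\times Y)$, extend the resulting operators by zero on $W_n^\perp$, and pass to a weak operator limit in the same way. □

## 4. Existence of Tangent Operators

The preceding results give approximate linear graphs in every open part of $S$. To obtain a tangent operator at a single point, we choose them in nested open sets while making the vectors $a$ converge.

THEOREM 4.1. *Let $W$ be a separable Hilbert space and $1<p<2$. Suppose that the closed set $S\subset W\times\ell_p$ has the Aubin property at $\bar u$ with constant $L$. Then every neighborhood of $\bar u$ contains a point $u\in S$ admitting a tangent operator $\Lambda$ with*

$$\|\Lambda\|\le\frac{12L}{\sqrt{p-1}}.$$

*Moreover, there is one sequence $t_k\downarrow0$ such that*

$$t_k^{-1}\operatorname{dist}\big(u+t_k(h,\Lambda h),S\big)\to0\quad\text{for all }h\in W.\tag{4.1}$$

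*Proof.* We may assume $W\ne\{0\}$ and, after rescaling the states, $L=1$. Fix a unit vector $\bar e\in W$ and insert $\langle x,\bar e\rangle$ as a new first coordinate of each $y\in S(x)$. It suffices to find $u$ and $\Lambda$ for the new set, with $\|\Lambda\|\le12/\sqrt{p-1}$, and then delete this coordinate.

The new set has Aubin constant $2$. Testing steps with the directions $\pm\bar e$ and using Lemma 2.2, we get

$$1\le r_U(\omega)\le3\quad\text{for }\|\omega\|\le1/2,$$

for every $U$ satisfying (2.1) with this constant.

*The operator attached to $(U,\omega)$.* Let $\omega$ be a point of Fréchet differentiability of $r_U$ with $\|\omega\|<1/2$. Apply Lemma 3.2 with $J$ the identity, and then Proposition 3.3 to $\mathcal F_\omega'$ and $c\Delta_a$. We obtain $V:e^\perp\to\ell_2$ with $\|V\|\le1$ such that the operator

$$\Lambda\big(s(x_0+e)+h'\big)=s(y_0+a)+c\,\Delta_aVh',\qquad s\in\mathbb R,\ h'\perp e,\tag{4.2}$$

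satisfies $\operatorname{gph}\Lambda\prec\mathcal F_\omega$.

If $h=s(x_0+e)+h'$, then $|s|\le2|h|$ and $|h'|\le2|h|$. Also $c\|\Delta_a\|\le(r|\xi|/(p-1))^{1/2}$. Consequently,

$$\|\Lambda\|\le7+2\sqrt{6/(p-1)}\le12/\sqrt{p-1}.\tag{4.3}$$

*The nested construction.* Let $(h_i)_{i\ge1}$ be dense in $W$. Start with an arbitrarily small open ball $U_0$ about $\bar u$ satisfying (2.1), and a point $\omega_0$ of Fréchet differentiability of $r_{U_0}$ with $\|\omega_0\|<1/4$.

Suppose that $U_k$ and $\omega_k$ have been chosen. Denote the associated objects by $r_k,D_k,f_k,e_k,a_k,Q_k,\Lambda_k$.

Let $g\le r_{U_k}$ be convex and $2$-Lipschitz, with $g(\omega_k)\ge r_k-\sigma$. If $\|\omega-\omega_k\|\le\sigma$ and $\varphi\in\partial g(\omega)$, then

$$\varphi(z)\le r_{U_k}(\omega_k+z)-r_k+5\sigma\quad\text{for all }z.$$

By Fréchet differentiability, we can fix $\sigma=\sigma_k\in(0,2^{-k-3})$ so small that this forces

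$$\|\varphi+D_k\|\le2^{-k}.\tag{4.4}$$

Choose $\eta>0$ with $\eta(1+2^k/\tau_0)\le\sigma_k$. The set $\{0\}\cup\{(h_i,\Lambda_kh_i):i\le k\}$ belongs to $\mathcal F_{\omega_k}$. Hence there are $t_k>0$ and $u_k\in t_kQ_k(t_k,\eta)$ with

$$\operatorname{dist}\big(u_k+t_k(h_i,\Lambda_kh_i),S\big)\le2\eta t_k\le2^{-k}t_k\quad\text{for }i\le k.\tag{4.5}$$

Let $U_{k+1}$ be the open ball of center $u_k$ and radius $2^{-k}t_k$. By (2.3), its closure lies in $U_k$, and $t_k\le2^{-k}\operatorname{diam}U_0$.

Apply (2.2) in $U_{k+1}$. It gives a step from $u_k$ of size $t=\tau_02^{-k}t_k$, with data $(\omega_k,e_k)$ and cost $\|a'\|\le r_{U_{k+1}}(\omega_k)+\eta$. Relations (2.3) and (2.5) for $U_k$ imply $-\eta t_k\le t(f_k(a')-r_k)$. Therefore

$$r_{U_{k+1}}(\omega_k)\ge r_k-\sigma_k.$$

Choose a point $\omega_{k+1}$ of Fréchet differentiability of $r_{U_{k+1}}$ within $\sigma_k$ of $\omega_k$. Then $\|\omega_{k+1}\|<1/2$ and $|r_{k+1}-r_k|\le3\sigma_k$. Moreover, (4.4) gives $\|D_{k+1}-D_k\|\le2^{-k}$.

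*Passage to the limit.* The sequences $\omega_k$, $r_k$ and $f_k$ converge in norm. By uniform convexity of $\ell_p$, so does $a_k$. By (2.6), the compact operators $\Delta_{a_k}$ converge in operator norm. Formula (4.2) now shows that $\bigcup_k\Lambda_k(B_W)$ is relatively compact. Since $W$ is separable, a subsequence of $(\Lambda_k)$ converges pointwise to an operator $\Lambda$ satisfying (4.3).

The points $u_k$ converge to some $u\in S\cap U_0$, and $\|u-u_k\|\le2^{-k}t_k$. Along the subsequence, (4.5) gives (4.1) for every $h_i$. By density, (4.1) holds for all $h$. □

*Remark 4.2.* (a) With a different bound on $\|\Lambda\|$, the theorem holds for every state space isomorphic to a closed subspace of a quotient of $\ell_p$, $1<p<2$. For a quotient, pull $S$ back and push the operator forward. For a closed subspace $Y_0$, tangent vectors to a subset of $W\times Y_0$ remain in $W\times Y_0$.

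(b) The theorem gives a dense set of points and makes no almost-everywhere assertion. It does not cover $p=1$, or control spaces that are not isomorphic to Hilbert spaces.

## 5. A Counterexample

Lipschitz continuity of a set-valued map refers to the Hausdorff distance.

THEOREM 5.1. *Let $W$ and $Y$ be Banach spaces with $\dim W\ge2$, and suppose that there is a bounded noncompact operator $\ell_2\to Y$. Then there is a Lipschitz map $F:W\rightrightarrows Y$ with nonempty compact values whose graph has no tangent operator at any point.*

The assumption holds for $c_0$, for $\ell_p$ with $p\ge2$, and for every space containing an isomorphic copy of $\ell_2$. The last group includes all the spaces $L^p(\Omega)$, $1\le p\le\infty$, with $\Omega\subset\mathbb R^n$ open and nonempty.

Let $\mathbb T=\mathbb R^2/2\pi\mathbb Z^2$, let $\mathbb S\subset\mathbb R^2$ be the unit circle, and put

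$$M_k=\mathbb T\times\mathbb S^k,\qquad M=\mathbb T\times\mathbb S^{\mathbb N}.$$

A point is written $m=(z_0,e_1,e_2,\dots)$. Given positive numbers $\delta_j$, to be chosen below, set $z_j=z_{j-1}+\delta_je_j\in\mathbb T$. A dot denotes differentiation along a tangent vector to $M_k$, and $e_j^\perp$ is the rotation of $e_j$ through a right angle. Put

$$\alpha_j=\langle e_j^\perp,\dot z_{j-1}\rangle,\qquad\alpha=(\alpha_1,\dots,\alpha_k).$$

The vector is *horizontal* if $\alpha=0$. This means that each $z_{j-1}$ follows $z_j$ like a trailer.

For a horizontal vector, $\dot z_j=\dot z_{j-1}+\delta_j\dot e_j$ is the orthogonal decomposition along $e_j$ and $e_j^\perp$. Each value of $\dot z_k$ therefore determines exactly one horizontal vector, and

$$|\dot z_k|^2=|\dot z_0|^2+\sum_{j=1}^k|\delta_j\dot e_j|^2.\tag{5.1}$$

LEMMA 5.2. *There are smooth functions $w_j:\mathbb S^j\to[0,1]$ and an absolute constant $C_0$ such that every horizontal vector to $M_k$, $k\ge1$, satisfies*

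$$\sum_{j=1}^kw_j^2|\dot z_{j-1}|^2\le C_0^2|\dot z_{k-1}|^2,\qquad\max_{1\le j\le k}w_j|\dot z_{j-1}|\ge\frac{|\dot z_{k-1}|}{\sqrt2}.$$

*Proof.* For $i\ge2$, put $s_i=1-\langle e_{i-1},e_i\rangle^2$. Horizontality gives

$$|\dot z_{j-1}|^2=|\dot z_{k-1}|^2\prod_{j<i\le k}(1-s_i).\tag{5.2}$$

Set $\sigma_1=0$ and $I_1=\{0\}$. For $j\ge2$, set $\sigma_j=\sigma_{j-1}+s_j+2^{-j}$ and $I_j=[\sigma_{j-1},\sigma_j]$. Choose $w_j$ equal to $1$ where $I_j$ meets $\frac12\mathbb Z$, and equal to $0$ where $\operatorname{dist}(I_j,\frac12\mathbb Z)\ge2^{-j-1}$. These two sets are closed and disjoint.

Let $j\le k$ be the last index for which $I_j$ meets $\frac12\mathbb Z$. Then $w_j=1$ and $\sigma_k-\sigma_j<1/2$. The product in (5.2) is at least $1/2$, which proves the second inequality.

For $\beta\in\frac12\mathbb Z$, at most three indices satisfy $\operatorname{dist}(\beta,I_j)<2^{-j-1}$. Indeed, if $j$ is the first one, then $\beta<\sigma_{j+1}$, so $\operatorname{dist}(\beta,I_l)>2^{-j-2}$ for $l\ge j+3$. Each such index also satisfies $|\sigma_j-\beta|<2$.

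Consequently, the number of indices with $w_j>0$ and $\sigma_j$ in a given unit interval is bounded by an absolute constant. The product in (5.2) is at most $\exp(1+\sigma_j-\sigma_k)$. Summing a geometric series proves the first inequality. □

*Proof of Theorem 5.1.* It suffices to treat $W=\mathbb R^2$. In general, compose the resulting map with a bounded linear surjection $\pi:W\to\mathbb R^2$. A tangent operator for $F\circ\pi$, composed with a linear right inverse of $\pi$, is a tangent operator for $F$.

A noncompact operator on $\ell_2$ is bounded away from zero on some orthonormal sequence. The image of this sequence is weakly null, so it has a basic subsequence by the Bessaga–Pełczyński principle [1, Chapter 1]. After rescaling, we obtain a bounded operator $J:\ell_2\to Y$ mapping the unit vectors to a basis of a closed subspace $Y_0$, such that the coefficient sequence $\hat v$ of every $v\in Y_0$ satisfies

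$$\|\hat v\|_\infty\le\|v\|.\tag{5.3}$$

We shall embed $M$ with an upper estimate in $\ell_2$ and a lower estimate in $\ell_\infty$.

*Construction of the embedding.* Let $\iota(s,t)=(\cos s,\sin s,\cos t,\sin t)$ and $g_0=\iota(z_0)$. We construct smooth maps $g_k$ from $M_k$ to Euclidean spaces such that $G_k=(g_0,\dots,g_k)$ is an embedding and

$$|\dot z_k|\le7\|\dot G_k\|_\infty\quad\text{for all tangent vectors to }M_k.\tag{5.4}$$

This holds for $k=0$. Once it holds for $k$, compactness gives $\rho_k>0$ such that

$$\operatorname{dist}(z_k(m),z_k(m'))\le8\|G_k(m)-G_k(m')\|_\infty\tag{5.5}$$

whenever the norm on the right is at most $\rho_k$. Otherwise, normalized differences of nearby points would accumulate at a vector violating (5.4). We arrange that $\rho_k\le\rho_{k-1}/2$, and put $\delta_{k+1}=\rho_k$.

Suppose that $G_{k-1}$, and hence $\delta_k$, has been chosen. Define

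$$\phi_k=n_k^{-1}w_k\,\iota(n_kz_{k-1}),$$

where the integer $n_k\ge2^k$ is so large that horizontal vectors satisfy

$$\big||\dot\phi_k|-w_k|\dot z_{k-1}|\big|\le2^{-k-2}|\dot z_k|.\tag{5.6}$$

This is possible because the error is at most $\sqrt2\,|\dot w_k|/n_k$.

Let $\mu$ be the supremum norm of $(\delta_k\dot e_k,\dot\phi_1,\dots,\dot\phi_k)$. For horizontal vectors, Lemma 5.2 and (5.6) give

$$|\dot z_k|\le|\dot z_{k-1}|+|\delta_k\dot e_k|\le\sqrt2\,\big(2\mu+|\dot z_k|/8\big)+\sqrt2\,\mu,$$

so $|\dot z_k|\le6\mu$. An arbitrary tangent vector differs from the horizontal vector with the same $\dot z_k$ by a vector depending linearly on $\alpha$. By compactness, there is $\kappa_k\ge k$ such that

$$|\dot z_k|\le6\mu+\kappa_k|\alpha|\quad\text{for all tangent vectors.}$$

By Nash's theorem [15], every smooth compact Riemannian manifold has a smooth isometric immersion into a Euclidean space whose dimension depends only on that of the manifold. Winding each coordinate around a small circle doubles this dimension and makes the image arbitrarily small. Hence there are $N_k$, depending only on $k$, and a smooth map $\psi_k:M_k\to\mathbb R^{N_k}$ with

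$$|\psi_k|\le2^{-k},\qquad|\dot\psi_k|^2=N_k\kappa_k^2|\alpha|^2+4^{-k}|\dot z_k|^2.\tag{5.7}$$

Here the quadratic form on the right is positive definite. In particular,

$$\|\dot\psi_k\|_\infty\ge\kappa_k|\alpha|\ge k|\alpha|.\tag{5.8}$$

Set $g_k=(\delta_ke_k,\phi_k,\psi_k)$. Then $G_k$ is an embedding satisfying (5.4), which completes the induction.

The maps $G=(g_k)_{k\ge0}:M\to\ell_2$ and $z_\infty=\lim z_k:M\to\mathbb T$ are continuous, and $G$ is injective. Suppose that $d=\|G(m)-G(m')\|_\infty$ lies in $(\rho_{k+1},\rho_k]$. Using (5.5), the coordinates $\delta_{k+1}e_{k+1}$ of $G$, and $\sum_{j\ge k+2}\delta_j\le2\rho_{k+1}$, we obtain

$$\operatorname{dist}(z_\infty(m),z_\infty(m'))\le8d+\sqrt2\,d+4\rho_{k+1}\le14d.\tag{5.9}$$

Define

$$F(x)=\{JG(m):\ m\in M,\ z_\infty(m)=x\bmod2\pi\mathbb Z^2\},\qquad x\in\mathbb R^2.$$

These sets are nonempty and compact.

*The map $F$ is Lipschitz.* Fix $m\in M$ and $h\in\mathbb R^2$. Follow the horizontal vector field with $\dot z_k=h$ on $M_k$ for unit time, leaving $e_j$ unchanged for $j>k$. The endpoint $m^k$ satisfies $z_\infty(m^k)=z_\infty(m)+h$. By (5.1), Lemma 5.2, (5.6) and (5.7),

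$$\|G_k(m^k)-G_k(m)\|_2\le(C_0+3)|h|.$$

A cluster point $m'$ of $(m^k)$ then satisfies $z_\infty(m')=z_\infty(m)+h$ and $\|G(m')-G(m)\|_2\le(C_0+3)|h|$. Thus $F$ is Lipschitz with constant $(C_0+3)\|J\|$.

*The tangent cones.* Let $S=\operatorname{gph}F$, $u=(x,JG(m))\in S$ and $(h,v)\in T_uS$. Then $v\in Y_0$. By (5.3), there are $t_n\downarrow0$ and $(x_n,JG(m_n))\in S$ such that

$$\frac{x_n-x}{t_n}\to h,\qquad\frac{G(m_n)-G(m)}{t_n}\to\hat v\quad\text{in }\ell_\infty.$$

Inequality (5.9) gives

$$|h|\le14\|v\|.\tag{5.10}$$

The blocks $0,\dots,k$ of $\hat v$ form a tangent vector to the submanifold $G_k(M_k)$. They are thus the image of a unique tangent vector $\zeta_k$ to $M_k$, and $\zeta_{k+1}$ projects to $\zeta_k$. For $j\le k$, (5.8) gives

$$|\alpha_j(\zeta_j)|=|\alpha_j(\zeta_k)|\le\|v\|/k.$$

Letting $k\to\infty$, we see that every $\zeta_k$ is horizontal. Moreover, $\alpha_{k+1}(\zeta_{k+1})=0$ says that $\dot z_k\in\mathbb Re_{k+1}$. Hence the blocks $0,\dots,k$ of $\hat v$ lie on a line depending only on $m$ and $k$.

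Since this holds for all $k$, the $Y$-components of any two vectors of $T_uS$ are linearly dependent. A tangent operator $\mathbb R^2\to Y$ would therefore have rank at most one. By (5.10) it would also be injective, a contradiction. □

A Lipschitz map with closed values has a closed graph with the Aubin property at every point. Theorems 4.1 and 5.1 thus give the announced threshold.

COROLLARY 5.3. *Let $W$ be a separable Hilbert space with $\dim W\ge2$, and let $1<p<\infty$. The following are equivalent:*

(i) *$p<2$.*

(ii) *For every Lipschitz map $F:W\rightrightarrows\ell_p$ with nonempty closed values, the points admitting a tangent operator are dense in $\operatorname{gph}F$.*

(iii) *For every Lipschitz map $F:W\rightrightarrows\ell_p$ with nonempty compact values, some point of $\operatorname{gph}F$ admits a tangent operator.*

## 6. Application to the Multiplier Rule

Let $\partial\Phi$ denote Clarke's generalized gradient [5]. The next statement shows that tangency is necessary as well as sufficient for the rule of [12]. It is a nonsmooth analogue of the observation of Gould and Tolle [9].

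PROPOSITION 6.1. *Let $W,Y$ be Banach spaces and $u\in S\subset W\times Y$. A bounded linear operator $\Lambda:W\to Y$ is tangent to $S$ at $u$ if and only if, for every locally Lipschitz $\Phi$ having a local minimum on $S$ at $u$, there is $y^*\in Y^*$ with*

$$(-\Lambda^*y^*,y^*)\in\partial\Phi(u).\tag{6.1}$$

*Proof.* If $\Lambda$ is tangent, then (H) holds with the surjection $A_u(h,v)=v-\Lambda h$ at $u$ and the identity at all other points. Theorem 4.1 of [12] states that $\partial\Phi(u)$ then meets the range of $A_u^*$. This is (6.1).

Conversely, suppose that $z=(h,\Lambda h)\notin T_uS$. For small $\varepsilon\in(0,\|z\|/2)$, consider the open convex cone

$$C=\bigcup_{t>0}t\,(z+\varepsilon\operatorname{int}B_X).$$

The set $u+C$ does not meet $S$ near $u$. The function $\Phi(u')=\inf\{t\in\mathbb R:u'-u+tz\in C\}$ is convex and Lipschitz. It vanishes at $u$ and is negative exactly on $u+C$, so $u$ minimizes it locally on $S$.

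Since $\Phi(u'+tz)=\Phi(u')-t$, every element of $\partial\Phi(u)$ takes the value $-1$ at $z$. The functional in (6.1) vanishes at $z$, so (6.1) fails. □

Suppose now that the controls range over a separable Hilbert space and that the states lie in $\ell_p$, $1<p<2$. If the sets $S(x)$ are nonempty, closed and Lipschitz in $x$, then at a dense set of feasible points a single operator $\Lambda$ gives the rule (6.1) for all locally Lipschitz costs minimized there. For states in $\ell_p$ with $p\ge2$, or in $L^2(\Omega)$, there may be no such feasible point, even with two scalar controls and compact sets of states.

## References

1. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
2. Aubin, J.-P.: Lipschitz behavior of solutions to convex minimization problems. Math. Oper. Res. **9**, 87–111 (1984)
3. Bates, S., Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Affine approximation of Lipschitz functions and nonlinear quotients. Geom. Funct. Anal. **9**, 1092–1127 (1999)
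4. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, Vol. 1. Amer. Math. Soc., Providence (2000)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
6. Daniilidis, A., Quincampoix, M.: Extending Rademacher theorem to set-valued maps. arXiv:2212.06690
7. David, G.C., Eriksson-Bique, S.: Infinitesimal splitting for spaces with thick curve families and Euclidean embeddings. arXiv:2006.10668
8. De Lellis, C., Spadaro, E.: $Q$-valued functions revisited. Mem. Amer. Math. Soc. **211**(991) (2011)
9. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
10. Jean, F.: The car with $N$ trailers: characterization of the singular configurations. ESAIM Control Optim. Calc. Var. **1**, 241–266 (1996)
11. Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces. Proc. London Math. Soc. **84**, 711–746 (2002)
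12. Le, V.K., Motreanu, D.: Some properties of general minimization problems with constraints. Set-Valued Anal. **14**, 413–424 (2006)
13. Le Donne, E.: Lipschitz and path isometric embeddings of metric spaces. Geom. Dedicata **166**, 47–66 (2013)
14. Lindenstrauss, J., Preiss, D.: A new proof of Fréchet differentiability of Lipschitz functions. J. Eur. Math. Soc. **2**, 199–216 (2000)
15. Nash, J.: The imbedding problem for Riemannian manifolds. Ann. of Math. **63**, 20–63 (1956)
16. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Math. **1364**, Springer, Berlin (1993)
17. Preiss, D.: Differentiability of Lipschitz functions on Banach spaces. J. Funct. Anal. **91**, 312–345 (1990)
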